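# STOCHASTIC SCHUR CONVEXITY AND TRANSPOSITION INCREASINGNESS THROUGH AN EXCHANGE OF LIFETIMES

Claude

*Autonomous unpublished manuscript*

Suppose that $m$ independent lifetimes come from one family whose hazard rate is decreasing and concave in a parameter. Liyanage and Shanthikumar (1993) proved that every increasing symmetric function of these lifetimes is stochastically increasing and Schur convex in the vector of parameters. We give a short, self-contained proof of this theorem in full. Two lifetimes are written as minima with identically distributed parts, and the comparison reduces to the inequality $H(s,t)\le H(s\wedge t,\infty)$ for an increasing symmetric function $H$. No density or conditional distribution is computed. The same lemma gives their transposition theorem for hazard rates that are submodular, and monotone in the same direction, in the index and the parameter. A second short lemma gives their companion results for survival functions.

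*AMS subject classification.* 60E15, 62N05.

*Key words and phrases.* Stochastic allocation, majorization, hazard rate, exchangeability, stochastic Schur convexity, stochastic transposition increasingness.

## 1. Introduction

A resource is to be divided among $m$ facilities. Facility $i$ responds to an amount $x_i$ with a random variable $X_i(x_i)$, independently of the others, and the system is judged by

$$Y(\mathbf x)=h(\mathbf X(\mathbf x)),\qquad \mathbf X(\mathbf x)=(X_1(x_1),\dots,X_m(x_m)).\tag{1.1}$$

In an assembly line, for example, $x_i$ may be the number of workers at stage $i$ and $Y(\mathbf x)$ the time a part spends in the line. One wants to know how $Y(\mathbf x)$ changes when the allocation is made more even.

The main theorem of Liyanage and Shanthikumar (1993, Theorem 2.9), cited below as LS, answers this question for identical facilities whose hazard rate is decreasing and concave in the allocation. It says that if $\mathbf x$ weakly submajorizes $\mathbf y$, then $Y(\mathbf x)$ is stochastically larger than $Y(\mathbf y)$ for every increasing symmetric $h$.

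The only earlier proof we know in this generality is the original one. For two facilities, it interpolates the hazard rates so that two minima have the same law. It then computes the conditional law of each maximum given the minimum, compares two weighted sums of exponentials, and passes from the conditional comparison to a joint one. Our purpose is to replace all of these steps by one use of symmetry, displayed in (2.3).

The complete proof consists of Lemma 2.2, Lemma 2.4 and the few lines following Theorem 2.5. It uses no result of LS, and it includes the classical reduction to two coordinates. The rest of Section 2 treats the companion theorem for survival functions. Section 3 obtains the transposition theorems from the same lemmas, and Section 4 gives two illustrations.

## 2. Stochastic Schur Convexity

We begin with the reduction to two facilities and then prove the inequality for two.

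The parameter set $\Theta$ is an interval of real numbers or of integers (for other sets see Remark 2.6). Functions are Borel, and monotonicity is meant in the weak sense. Bracketed alternatives in a statement are to be read together. The symbols $\wedge$ and $\vee$ denote minimum and maximum, coordinatewise for vectors. We write $V\ge_{st}W$ if $P\{V>t\}\ge P\{W>t\}$ for all $t$. Equivalently, $Eg(V)\ge Eg(W)$ for every increasing $g$ for which both expectations exist.

**DEFINITION 2.1** Write $\mathbf x\ge_{wm}\mathbf y$ if, for every $k$, the sum of the $k$ largest coordinates of $\mathbf x$ is at least the corresponding sum for $\mathbf y$. Write $\mathbf x\ge^{wm}\mathbf y$ if $-\mathbf x\ge_{wm}-\mathbf y$. A *transfer* replaces two coordinates $q,p$ of a vector by $q+\delta,\ p-\delta$, where
$$q<q+\delta\le p-\delta<p.$$

The first lemma is the classical transfer argument of Hardy, Littlewood and Pólya (1934); see also Marshall and Olkin (1979).

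**LEMMA 2.2** *Suppose that $\Psi:\Theta^m\to\mathbb R$ is symmetric and increasing, and that no transfer within $\Theta^m$ increases it. Then $\mathbf x\ge_{wm}\mathbf y$ implies $\Psi(\mathbf x)\ge\Psi(\mathbf y)$.*

**PROOF** After sorting both vectors we have
$$y_1\ge\dots\ge y_m,\qquad \sum_{i\le l}x_i\ge\sum_{i\le l}y_i\quad(l=1,\dots,m).\tag{2.1}$$
If $\mathbf x\ge\mathbf y$ coordinatewise, we are done. Otherwise let $k$ be the first index with $x_k<y_k$. By (2.1), some $j<k$ has $x_j>y_j$. Move $\delta=(x_j-y_j)\wedge(y_k-x_k)$ from $x_j$ to $x_k$. This is a transfer within $\Theta^m$, since
$$x_k<x_k+\delta\le y_k\le y_j\le x_j-\delta<x_j.$$
It preserves (2.1), because the first $k-1$ coordinates still dominate those of $\mathbf y$ and the later partial sums are unchanged. At least one more coordinate now agrees with $\mathbf y$, so after at most $m$ such steps we have $\mathbf x\ge\mathbf y$. ∎

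**DEFINITION 2.3** A *lifetime* is a random variable $T$ with values in $[0,\infty]$. It has *hazard rate* $a:\mathbb R_+\to\mathbb R_+$ if
$$P\{T\ge t\}=\exp\Big\{-\int_0^t a(s)\,ds\Big\},\qquad t\ge0 .$$

For absolutely continuous positive variables this is the usual notion. Every nonnegative $a$ is the hazard rate of some lifetime, possibly infinite, since the right side is decreasing, left continuous and equal to $1$ at $0$. The formula shows two things: a smaller rate gives a stochastically larger lifetime, and the rate of a minimum of independent lifetimes is the sum of their rates.

**LEMMA 2.4** *(Exchange lemma) Let $X_1,X_2,Y_1,Y_2$ be independent finite lifetimes whose respective hazard rates $a,b,c,d$ satisfy, pointwise,*
$$b\le c,\qquad b\le d,\qquad a+b\le c+d.\tag{2.2}$$
*Then $E\phi(Y_1,Y_2)\le E\phi(X_1,X_2)$ for every bounded increasing symmetric $\phi$.*

**PROOF** Take independent lifetimes $B,B',U,V$ with rates $b,\ b,\ c-b,\ d-b$. Then $(B\wedge U,\,B'\wedge V)$ has the law of $(Y_1,Y_2)$. The function
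$$H(s,t)=E\phi(B\wedge s,\,B'\wedge t),\qquad s,t\in[0,\infty],$$
is increasing. It is symmetric because $\phi$ is symmetric and $B,B'$ are exchangeable. Hence $H(s,t)=H(s\wedge t,s\vee t)\le H(s\wedge t,\infty)$, and
$$E\phi(Y_1,Y_2)=EH(U,V)\le EH(U\wedge V,\infty)=E\phi(B\wedge U\wedge V,\,B').\tag{2.3}$$
The last two arguments are independent, with rates $c+d-b\ge a$ and $b$. The right side is therefore at most $E\phi(X_1,X_2)$. ∎

For the rest of this section the facilities are independent and identical, so the law of $X_i(\theta)$ does not depend on $i$. The unbracketed form of the next statement is Theorem 2.9 of LS.

**THEOREM 2.5** *Let $X_i(\theta)$ be a finite lifetime with hazard rate $\gamma(\cdot\,;\theta)$. Suppose that $\gamma(t;\theta)$ is decreasing [increasing] and concave in $\theta$ for every $t$. Then for every increasing symmetric $h:\mathbb R^m\to\mathbb R$ and all $\mathbf x,\mathbf y\in\Theta^m$,*
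$$\mathbf x\ge_{wm}[\ge^{wm}]\ \mathbf y\quad\Longrightarrow\quad Y(\mathbf x)\ge_{st}Y(\mathbf y).\tag{2.4}$$
*In particular, for such $\mathbf x,\mathbf y$ we have $Eg(Y(\mathbf x))\ge Eg(Y(\mathbf y))$ for all increasing $g$, and $Ef(\mathbf X(\mathbf x))\ge Ef(\mathbf X(\mathbf y))$ for all increasing Schur convex $f$, whenever the expectations exist.*

**PROOF** Replacing $\theta$ by $-\theta$ interchanges the two cases, so let $\gamma$ be decreasing. Fix $\tau\in\mathbb R$, let $\phi$ be the indicator of $\{h>\tau\}$, and put
$$\Psi(\mathbf x)=E\phi(\mathbf X(\mathbf x))=P\{Y(\mathbf x)>\tau\}.$$
This function is symmetric because the facilities are identical, and increasing because $\gamma$ decreases in $\theta$. Given a transfer from $(q,p)$ to $(q+\delta,p-\delta)$, set
$$a=\gamma(\cdot\,;q),\quad b=\gamma(\cdot\,;p),\quad c=\gamma(\cdot\,;q+\delta),\quad d=\gamma(\cdot\,;p-\delta).$$
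Monotonicity gives $b\le c$ and $b\le d$, and concavity gives $a+b\le c+d$. Lemma 2.4, applied with the other $m-2$ responses held fixed, shows that the transfer does not increase $\Psi$. Lemma 2.2 now gives (2.4). For the assertion about $f$, take $h=f$, since Schur convex functions are symmetric. ∎

The case $\gamma(t;\theta)=\theta\alpha(t)$ goes back to Proschan and Sethuraman (1976). For the comparison of heterogeneous with homogeneous exponential samples, see also Ball (1985), and see Barbour, Lindvall and Rogers (1991) for an extension of the monotone coupling of order statistics to certain scale families.

Writing a lifetime as a minimum of independent ones is the standard competing risks device. Its use here is an analogue, for minima, of the use of the semigroup property of sums in majorization; compare Proschan and Sethuraman (1977) and Shaked, Shanthikumar and Tong (1995). Our contribution is the observation that, after this splitting, (2.3) is all that is needed.

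**REMARK 2.6** Our conventions lose no generality. Suppose that $\Theta$ is an arbitrary subset of $\mathbb R$ and concavity is defined by chords. Interpolating $\gamma$ linearly between the finitely many values $x_i,y_i$ gives a family on an interval, to which Theorem 2.5 applies. Bounded lifetimes are covered because rates need not be locally integrable. If one prefers to call a rate infinite beyond the support, Lemma 2.4 has the same proof, with the rates of $U$ and $V$ set to $0$ wherever $b=\infty$.

LS also place convexity on the survival function instead, at the price of a smaller class of test functions. Recall that $\phi$ is *submodular [supermodular]* if
$$\phi(\mathbf z)+\phi(\mathbf z')\ge[\le]\ \phi(\mathbf z\vee\mathbf z')+\phi(\mathbf z\wedge\mathbf z').$$
Let $\mathcal C^-$ $[\mathcal C^+]$ be the class of increasing symmetric submodular [supermodular] functions. We use two standard facts, which also appear in LS.

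(i) *If $h\in\mathcal C^-[\mathcal C^+]$ and $g$ is increasing and concave [convex], then $g\circ h\in\mathcal C^-[\mathcal C^+]$.* Indeed, with $\Delta=h(\mathbf z)-h(\mathbf z\wedge\mathbf z')\ge0$,
$$
\begin{aligned}
g(h(\mathbf z\vee\mathbf z'))-g(h(\mathbf z'))&\le[\ge]\ g(h(\mathbf z')+\Delta)-g(h(\mathbf z'))\\
&\le[\ge]\ g(h(\mathbf z))-g(h(\mathbf z\wedge\mathbf z')).
\end{aligned}
$$

(ii) *For every increasing $g$, the function $\phi(\mathbf z)=g(\max_i z_i)$ $[g(\min_i z_i)]$ is in $\mathcal C^-[\mathcal C^+]$.* In the first case $\phi(\mathbf z\vee\mathbf z')=\phi(\mathbf z)\vee\phi(\mathbf z')$ and $\phi(\mathbf z\wedge\mathbf z')\le\phi(\mathbf z)\wedge\phi(\mathbf z')$. The second case is dual.

The argument in LS rests on a coupling of four variables due to Shaked and Shanthikumar (1990). The following cancellation makes that coupling unnecessary.

**LEMMA 2.7** *Let $X_1,X_2,Y_1,Y_2$ be independent real random variables whose respective survival functions $\bar A,\bar B,\bar C,\bar D$ satisfy*
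$$\bar B\ge\bar C,\qquad \bar B\ge\bar D,\qquad \bar A+\bar B\ge[\le]\ \bar C+\bar D.\tag{2.5}$$
*Then $E\phi(X_1,X_2)\ge[\le]\ E\phi(Y_1,Y_2)$ for every bounded $\phi\in\mathcal C^-[\mathcal C^+]$.*

**PROOF** Let $\Phi(\bar F,\bar G)$ be the mean of $\phi$ at independent arguments with survival functions $\bar F,\bar G$. It is symmetric, and it is increasing and affine in each argument. We claim that
$$
\begin{aligned}
\Phi(\bar A,\bar B)+\Phi(\bar B,\bar B)&\ge[\le]\ \Phi(\bar C,\bar B)+\Phi(\bar B,\bar D)\\
&\ge[\le]\ \Phi(\bar C,\bar D)+\Phi(\bar B,\bar B).
\end{aligned}
$$
The first inequality compares the mixtures $(\bar A+\bar B)/2$ and $(\bar C+\bar D)/2$ in one argument, with $\bar B$ in the other. For the second, use quantile functions to construct two independent pairs $S\le S'$ and $T\le T'$, where $S,S',T,T'$ have survival functions $\bar C,\bar B,\bar D,\bar B$. Then take expectations in
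$$\phi(S,T')+\phi(S',T)\ge[\le]\ \phi(S,T)+\phi(S',T').$$
Cancelling $\Phi(\bar B,\bar B)$ proves the lemma. ∎

**THEOREM 2.8** *Suppose that $\bar F(t;\theta)=P\{X_i(\theta)>t\}$ is increasing and convex [concave] in $\theta$ for every $t$. Then for $\phi\in\mathcal C^-[\mathcal C^+]$ and $\mathbf x,\mathbf y\in\Theta^m$,*
$$\mathbf x\ge_{wm}[\ge^{wm}]\ \mathbf y\quad\Longrightarrow\quad E\phi(\mathbf X(\mathbf x))\ge[\le]\ E\phi(\mathbf X(\mathbf y)),$$
*whenever both expectations exist.*

**PROOF** First let $\phi$ be bounded, and put $\Psi(\mathbf x)=E\phi(\mathbf X(\mathbf x))$, an increasing symmetric function. For any transfer, the survival functions at $q,\ p,\ q+\delta,\ p-\delta$ satisfy (2.5). By Lemma 2.7, with the other responses held fixed, the transfer does not increase [decrease] $\Psi$. Apply Lemma 2.2 to $\Psi$ [to $\mathbf z\mapsto-\Psi(-\mathbf z)$ on $(-\Theta)^m$].

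For unbounded $\phi\in\mathcal C^-$, use $\phi\wedge\tau$ with each argument $z_i$ replaced by $(z_i\wedge n)\vee(-k)$. This function is bounded. It belongs to $\mathcal C^-$ by (i) and because truncation of the arguments commutes with $\wedge$ and $\vee$. Let $n$, $k$ and $\tau$ tend to infinity in that order, using bounded convergence once and monotone convergence twice. For $\phi\in\mathcal C^+$, use $\phi\vee(-\tau)$ and the order $k,n,\tau$. ∎

By (i), Theorem 2.8 contains Theorems 2.12 and 2.13 of LS, and by (ii) it contains their Theorem 2.15. For related work on stochastic majorization, see Chang (1992) and Li and Shaked (1993).

## 3. Stochastic Transposition Increasingness

The facilities remain independent but may now differ. The question is which facility should receive which of $m$ given amounts. Lemmas 2.4 and 2.7 do not require their four distributions to come from one family, so they apply unchanged.

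**DEFINITION 3.1** Write $\mathbf y\ge_a\mathbf x$ if $\mathbf y$ is reached from $\mathbf x$ by finitely many interchanges, each of which moves the larger of two coordinates to the earlier position.

**THEOREM 3.2** *Let $X_i(\theta)$ be a finite lifetime with hazard rate $\gamma_i(t;\theta)$, submodular in $(i,\theta)$ for every $t$. Suppose that this rate is decreasing in both $i$ and $\theta$ for every $t$, or increasing in both for every $t$. Then for every increasing symmetric $h$ and all $\mathbf x,\mathbf y\in\Theta^m$,*
$$\mathbf y\ge_a\mathbf x\quad\Longrightarrow\quad Y(\mathbf y)\le_{st}Y(\mathbf x).$$

**PROOF** It suffices to treat one interchange, so let $i<j$ and $x_i=y_j=q\le p=x_j=y_i$. Put $c=\gamma_i(\cdot\,;p)$ and $d=\gamma_j(\cdot\,;q)$. In the decreasing case put $a=\gamma_i(\cdot\,;q)$ and $b=\gamma_j(\cdot\,;p)$, and in the increasing case exchange these two names. Monotonicity gives $b\le c$ and $b\le d$, and submodularity gives $a+b\le c+d$. Apply Lemma 2.4 to the indicator of $\{h>\tau\}$, with the other responses held fixed. ∎

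This is Theorem 3.6 of LS, with "componentwise monotone" understood, as in their proof, to mean monotone in a common direction. That reading is necessary. For the constant rates $\gamma_i(t;\theta)=3+i-\theta$ with $i,\theta\in\{1,2\}$, the expected maximum is $1/2$ under the allocation $(1,2)$ and $7/12$ under $(2,1)$.

**THEOREM 3.3** *Suppose that $\bar F_i(t;\theta)=P\{X_i(\theta)>t\}$ is increasing in both $i$ and $\theta$, and supermodular [submodular] in $(i,\theta)$, for every $t$. Then for $\phi\in\mathcal C^-[\mathcal C^+]$ and $\mathbf x,\mathbf y\in\Theta^m$,*
$$\mathbf y\ge_a\mathbf x\quad\Longrightarrow\quad E\phi(\mathbf X(\mathbf y))\le[\ge]\ E\phi(\mathbf X(\mathbf x)),$$
*whenever both expectations exist.*

**PROOF** For the same interchange as above, the survival functions $\bar F_i(\cdot\,;q)$, $\bar F_j(\cdot\,;p)$, $\bar F_i(\cdot\,;p)$, $\bar F_j(\cdot\,;q)$ satisfy (2.5). Apply Lemma 2.7 with the other responses held fixed, and remove boundedness as in Theorem 2.8. ∎

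Together with (i) and (ii), this gives Theorems 3.7 and 3.8 of LS.

## 4. Applications

The first example is taken from LS. The second shows that the exchange argument also works where no hazard rate exists.

### 4.1 *Flexible Assembly Line*

In the model of LS (Section 4.2, Problem 1), $r_i$ workers are placed at stage $i$. The sojourn time is a sum of independent exponential variables with rates $\mu w(r_i)-\lambda$, where $\lambda,\mu>0$ and $w$ is increasing and concave. An allocation is stable if all these rates are positive.

By the bracketed form of Theorem 2.5, moving one worker to a stage that has at least two fewer stochastically reduces the sojourn time. Such a move preserves stability and strictly reduces $\sum r_i^2$, so repeated moves end at an allocation whose entries differ by at most one. That allocation is therefore stochastically optimal among stable allocations with the same total.

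### 4.2 *Reliability System with Active Redundancy*

Let node $i$ consist of $r_i\ge1$ components in parallel. All component lifetimes are independent, with one arbitrary distribution on $[0,\infty)$. Performance is an increasing symmetric function of the node lifetimes.

Consider two nodes of sizes $q$ and $p\ge q+2$. Let $B,B',U,V$ be the lifetimes of disjoint parallel groups of sizes $q,\ q,\ 1,\ p-q-1$. For bounded increasing symmetric $\phi$, the function $H(s,t)=E\phi(B\vee s,B'\vee t)$ is increasing and symmetric, so
$$E\phi(B\vee U,\,B'\vee V)=EH(U,V)\ge EH(0,U\vee V)=E\phi(B,\,B'\vee U\vee V).$$
The left side corresponds to sizes $(q+1,p-1)$ and the right side to $(q,p)$. Holding the other nodes fixed and repeating, we find that for a given total the most even allocation stochastically maximizes performance. For the lifetime of a $k$-out-of-$m$ system, see Hu and Wang (2009).
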